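# Nonparametric Pricing Analytics with Manipulable Customer Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When customers can alter their covariates at a cost, or when similar customers must be treated similarly, a firm is effectively restricted to price rules that are Lipschitz in a given metric. We study how to learn the best such rule from purchase decisions while posting only such rules. Nothing is assumed about how demand depends on the covariates. We propose a policy that pairs fine customer segments with coarse price windows and solves one convex program of polynomial size per period. If revenue is smooth in the price and the covariates have dimension $d>3$, its regret over $T$ periods is $O(T^{d/(d+1)})$, even when the revenue curves are multimodal and chosen by an oblivious adversary. A matching lower bound holds on the unit cube for stationary linear demand, so concavity does not improve the rate. For every $d>0$, we also determine the minimax exponent over metrics of dimension $d$ for arbitrary, smooth and strongly concave revenue curves.

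## 1. Introduction

A firm that prices on personal information faces two reactions. Customers who see a lower price attached to another profile may imitate it, for example by changing devices or clearing their browsing history. Regulators may object when similar people pay very different prices. Both reactions lead to the same restriction: the price gap between two profiles should not exceed the distance between them. In the first case the distance is the cost of imitation. In the second it is the similarity metric of individual fairness (Dwork et al., 2012).

Chen and Gallego (2021) show that nonparametric personalized pricing has regret of order $T^{(d+2)/(d+4)}$, up to logarithms. They assume that revenue is Lipschitz in the covariates, that it falls quadratically away from the optimal price, and that the optimal price is Lipschitz. We turn the last assumption into a constraint on every rule the firm posts, and we drop all assumptions linking demand to the covariates. This creates three difficulties.

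First, the metric need not say anything about demand. Two profiles that are cheap to exchange may belong to very different customers, so the demand function cannot be estimated by local averaging.

Second, the constraint may bind. The best feasible rule then keeps customers away from the peaks of their revenue curves. Pricing errors have a first-order cost, and curvature at the peak is of no help.

Third, experiments are coupled. The firm cannot run an independent price search in each bin, because the resulting rule would jump at the bin boundaries.

We determine the minimax regret of this problem. Over metrics of dimension $d$, it is $T^\alpha$ up to logarithmic factors, with $\alpha$ as follows.

| Revenue as a function of price | Exponent $\alpha$ |
|---|---|
| Arbitrary valuations | $\frac{d+2}{d+3}$ |
| Hölder smooth of order $\beta\in(1,2]$ | $\max\left\{\frac{d+1+\beta}{d+1+2\beta},\ \frac{d}{d+1}\right\}$ |
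| Smooth and strongly concave | $\max\left\{\frac{d+2}{d+4},\ \frac{d}{d+1}\right\}$ |

The upper bounds hold for every metric of dimension $d$ and every sequence of customers. The lower bounds use i.i.d. customers. Those with exponents $d/(d+1)$ and $(d+2)/(d+4)$ hold on the cube $[0,1]^d$. The others hold on a space where the constraint caps the price gap between customer groups.

The main conclusion concerns smooth revenue ($\beta=2$) on the cube. For $d\ge4$ the minimax regret is $\Theta(T^{d/(d+1)})$, with no logarithmic gap, and for $d=3$ the same holds up to logarithms. In these dimensions, adversarial multimodal demand is no harder than stationary demand that is known to be linear in the price. The rate of Chen and Gallego remains attainable under strong concavity for $d\le2$, up to a logarithm at $d=2$, and is unattainable for $d>2$.

### 1.1. Literature Review

Without covariates, the minimax exponent is $2/3$ for arbitrary valuations (Kleinberg and Leighton, 2003) and $(\beta+1)/(2\beta+1)$ for smooth multimodal revenue (Wang et al., 2021). Nonparametric work with covariates usually assumes that the reward is continuous in them (Slivkins, 2014; Chen and Gallego, 2021; Akhavan et al., 2024). In semiparametric pricing, shape restrictions change the exponent: compare Fan et al. (2026) with Gong et al. (2026). Mao et al. (2018) obtain the exponent $d/(d+1)$ in a different model, with noiseless Lipschitz valuations and unrestricted prices.

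Learning under fairness constraints has been studied for finitely many groups (Cohen et al., 2021; Chen et al., 2021). The closest pricing model is that of Chen et al. (2023). They assume generalized linear demand, require the price to be Lipschitz in a scalar utility, and obtain the exponent $2/3$. Das et al. (2022) study individually fair pricing when demand is known. Liu et al. (2023) and Liu and Sun (2025) allow manipulation of features in parametric models.

Regret against Lipschitz policies was introduced by Hazan and Megiddo (2007). Under bandit feedback, Cesa-Bianchi et al. (2017) obtain the exponents $(d+2)/(d+3)$ for Lipschitz losses and $(d+1)/(d+2)$ for convex losses, without requiring the learner's own rule to be Lipschitz. Their faster algorithms use chaining and need richer feedback. Theorem 1 gains from chaining under bandit feedback, and for $\beta=2$ and $d>1$ its exponent is below both of theirs. For arbitrary valuations our upper bound has their exponent. Our contribution in that case is an efficient feasible implementation and the matching lower bound.

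We use several known tools:

- Chaining in online learning (Gaillard and Gerchinovitz, 2015).
- Entropic regularization of marginals (Audibert et al., 2014).
- One-point gradient estimates (Flaxman et al., 2005).
- The level-set and quantile representation of ordered labelings (Ishikawa, 2003; Bach, 2019).
- Quadratic surrogate objectives (Hazan et al., 2007).
- Uninformative prices (Broder and Rusmevichientong, 2012) and moment matching (Lepski et al., 1999).

## 2. Problem Formulation

Covariates lie in a known compact metric space $(\mathcal X,\rho)$. The feasible price rules are
$$\Pi=\{\pi:\mathcal X\to[0,1]\ :\ |\pi(x)-\pi(x')|\le\rho(x,x')\ \text{ for all }x,x'\}.$$

In period $t$, the firm posts a rule $\pi_t\in\Pi$, which may depend on past observations and on its own randomization. A customer with covariate $x_t$ and independent random valuation $V_t$ then arrives. The firm observes $x_t$ and the purchase indicator $Y_t=\mathbb I\{V_t\ge\pi_t(x_t)\}$, and earns $Z_t=\pi_t(x_t)Y_t$. Write $D_t(p)=\mathsf P(V_t\ge p)$ and $f_t(p)=pD_t(p)$. The rule is posted before the customer arrives, since otherwise the constraint would be empty.

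The same formulation describes manipulation. In the *manipulation model*, the firm may post any lower semicontinuous rule $P:\mathcal X\to[0,1]$. A customer with covariate $x$ can present $y$ at cost $\rho(x,y)$, and she buys if her valuation is at least $\min_y[P(y)+\rho(x,y)]$. If she buys, she presents a minimizer, chosen by a fixed known rule that favors $y=x$. Otherwise she presents $x$. The firm sees only the presented covariate and the purchase decision, and it is compared with the best unrestricted rule. The following is an instance of the revelation principle.

**Proposition 1.** *The manipulation model and the constrained model have the same minimax regret over any class of instances.*

### 2.1. Regret

For a sequence $(x_t,D_t)_{t\le T}$ fixed in advance, the regret is
$$R(T)=\max_{\pi\in\Pi}\sum_{t=1}^Tf_t(\pi(x_t))-\mathsf E\sum_{t=1}^TZ_t .$$

An instance is *stationary* if the covariates are i.i.d. copies of some $X$ and $f_t=f(x_t,\cdot)$ for a fixed function $f$. Its regret is $T\max_{\pi\in\Pi}\mathsf Ef(X,\pi(X))-\mathsf E\sum_tZ_t$. This is at most the average of $R(T)$ over the covariate sequence, so our upper bounds apply to it as well.

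### 2.2. Assumptions

A set is *$r$-separated* if its distinct points are at distance at least $r$.

**Assumption 1.** There are $A\ge1$ and $d>0$ such that, for $0<r\le1$, every $r$-separated subset of $\mathcal X$ has at most $Ar^{-d}$ points.

This holds for $[0,1]^d$ with any norm. In general $d$ need not be an integer.

Fix $M\ge3$, $\delta\in(0,1/8]$ and $\mu\in(0,3/4]$.

**Assumption 2.** All the curves $f_t$ belong to one of the following classes.

1. $\mathcal C_1$, the revenue curves of arbitrary valuation distributions.
2. $\mathcal C_\beta$ for $\beta\in(1,2]$, the differentiable curves in $\mathcal C_1$ that satisfy $|f'|\le M$ and $|f'(p)-f'(p')|\le M|p-p'|^{\beta-1}$, are nondecreasing on $[0,\delta]$, and are nonincreasing on $[1-\delta,1]$.
3. $\mathcal C_{\rm cav}$, the curves in $\mathcal C_2$ for which $f(p)+\mu p^2/2$ is concave.

The monotonicity condition says that the price range is wide enough: clipping a rule to $[\delta,1-\delta]$ never lowers its revenue. Inside that interval, curves in $\mathcal C_\beta$ may have many peaks and flat pieces.

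The firm knows $T$, the class and its parameters. Below, $C$ and $c$ denote positive constants that do not depend on $T$ or on the instance.

## 3. The CPE Algorithm

This section presents the Chained Price Experiments (CPE) algorithm for $\mathcal C_\beta$, $\beta\in(1,2]$.

### 3.1. Preliminary Concepts

**Scales.** The algorithm has parameters $\gamma\in(1,\beta]$ and $h=2^{-J}$, where $J\ge1$. Put $\varepsilon=h^\gamma$. For $j=0,\dots,J$, define
$$b_j=2^jh,\qquad r_j=\varepsilon b_j^{1-\gamma},\qquad q_j=\tfrac12\varepsilon b_j^{-\gamma}.$$
The price resolution $b_j$ increases from $h$ to $1$. The covariate resolution $r_j$ decreases from $h$ to $\varepsilon$. Also $r_{j-1}\le2r_j$ and $\sum_jq_j\le1$.

**Segments.** Choose nested sets $X_0\subset\dots\subset X_J$, where $X_j$ is a maximal $r_j$-separated subset of $\mathcal X$. At each level $j\ge1$, give every $v\in X_j$ a parent $v^-\in X_{j-1}$ with $\rho(v,v^-)\le r_{j-1}$.

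For a covariate $x$, let $v_J(x)$ be a nearest point of $X_J$, and let $v_{j-1}(x)$ be the parent of $v_j(x)$. Then
$$\rho(x,v_j(x))\le\sum_{i\ge j}r_i\le\chi r_j,\qquad \chi=(1-2^{1-\gamma})^{-1}. \tag{1}$$

**Base rules.** Let $G=(\delta+\varepsilon^2\mathbb Z)\cap[\delta,1-\delta]$, and let $\mathcal U$ be the finite set of 1-Lipschitz maps $u:X_J\to G$. Extend each of them to $\mathcal X$ by
$$u(x)=\min\Big\{1-\delta,\ \min_{v\in X_J}[u(v)+\rho(x,v)]\Big\}. \tag{2}$$
The extension belongs to $\Pi$ and takes values in $[\delta,1-\delta]$.

**Features.** For each level $j$ and each $v\in X_j$, we define features $y_{j,v,i}(u)$ and weights $e_{j,v,i}(u)$, indexed by $i$ in a set $I_j$.

At level $0$, let $I_0=h\mathbb Z\cap[0,1]$. For $a\in I_0$, set
$$y_{0,v,a}(u)=e_{0,v,a}(u)=\big(1-|u(v)-a|/h\big)^+ .$$

At level $j\ge1$, an index is a pair $(W,s)$. Here $s=\pm1$, and $W=[kb_j,(k+1)b_j)$ is a price window with $-1\le k\le1/b_j$. Let $W^*$ be the union of $W$ and the two adjacent intervals of the same length. Set
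$$e_{j,v,(W,s)}(u)=\mathbb I\{u(v)\in W^*\},$$
$$y_{j,v,(W,s)}(u)=\frac16\Big(\mathbb I\{u(v)\in W^*\}+\frac{s}{r_{j-1}}\int_{u(v^-)}^{u(v)}\mathbb I\{p\in W\}\,dp\Big).$$

The integral is signed. Its absolute value is at most $r_{j-1}<b_j$, and it vanishes unless $u(v)\in W^*$. Exactly three windows satisfy $u(v)\in W^*$. Hence, at every level,
$$0\le y_{j,v,i}\le e_{j,v,i}\le1,\qquad\sum_{i\in I_j}y_{j,v,i}=1,\qquad|I_j|\le6/b_j. \tag{3}$$
We discard the features that vanish on all of $\mathcal U$, and write $y(u)$ for the vector of the remaining ones.

### 3.2. Intuition

Take $\beta=\gamma=2$, and suppose that revenue must be evaluated to accuracy $\varepsilon$. A feasible rule changes the price by at most about $r_j$ between a segment and its parent. To value this change, it is enough to know the marginal revenue to accuracy $\varepsilon/r_j=b_j$. By smoothness, all observations in a price window of width $b_j$ can be pooled for that purpose.

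Fine segments therefore need only coarse price windows. At the finest level there are a constant number of windows, so the number of peaks of the revenue curve does not matter there. In high dimensions that level accounts for most of the regret.

To measure marginal revenue, the firm adds one random discount or surcharge to all prices. This leaves every price gap unchanged, so the experiment is feasible. The random sign cancels its first-order cost, even where the constraint binds.

### 3.3. Description of the Algorithm

Let $B_0=1+(1+\chi)/\delta$, and let $B_j=3r_{j-1}/(\delta b_j)$ for $j\ge1$. Given learning rates $\eta_j>0$, define
$$\Phi(y)=\sum_{j}\eta_j^{-1}\sum_{v,i}y_{j,v,i}\log y_{j,v,i}.$$

**Algorithm 1 (CPE).** In each period $t$:

1. Choose a distribution $Q_t$ on $\mathcal U$ whose mean feature vector $\bar y_t$ minimizes $\Phi(y)+\sum_{t'<t}\langle\hat\ell_{t'},y\rangle$ over the convex hull of $\{y(u):u\in\mathcal U\}$. Let $\bar e_t$ be the mean weight vector under $Q_t$.
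2. Independently draw $u_t\sim Q_t$, a uniform sign $\sigma_t$, and a level $j_t$ that equals $j$ with probability $q_j$. With the remaining probability, no level is drawn.
3. If no level is drawn, post $u_t$, set $\hat\ell_t=0$ and end the period. Otherwise post $\pi_t=u_t+\sigma_t\delta b_{j_t}$.
4. Observe $x_t$ and $Z_t$. With $j=j_t$, compute the scores
$$S_a=Z_t\Big(1+\sigma_t\frac{a-u_t(x_t)}{\delta h}\Big)\ \text{ if }j=0,\qquad S_{(W,s)}=3s\,r_{j-1}\frac{\sigma_tZ_t}{\delta b_j}\ \text{ if }j\ge1 .$$
5. With $v=v_j(x_t)$, set
$$\hat\ell_{t,j,v,i}=\frac{e_{j,v,i}(u_t)}{q_j\,\bar e_{t,j,v,i}}\,(B_j-S_i).$$
Set all other coordinates of $\hat\ell_t$ to zero.

Every posted rule belongs to $\Pi$. Since $y\log y$ has slope $-\infty$ at zero, all coordinates of $\bar y_t$ are positive, and so are those of $\bar e_t$. By (1), $|S_i|\le B_j$ whenever $e_{j,v,i}(u_t)>0$. Thus $\hat\ell_t\ge0$.

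The set $\mathcal U$ is exponentially large, but it need not be enumerated. Every feature and weight is a sum of functions of single coordinates $u(v)$. Hence $\bar y_t$ and $\bar e_t$ are linear in the marginal laws of those coordinates, and the marginals have a short description.

**Proposition 2.** *Distribution functions $(F_v)_{v\in X_J}$ supported on $G$ are the marginals of a distribution on $\mathcal U$ if and only if*
$$F_v(p)\le F_{v'}(p+\rho(v,v'))\quad\text{for all }v,v'\in X_J\text{ and }p\in G.$$
*In that case, one such distribution is given by $u(v)=\min\{p\in G:F_v(p)\ge U\}$, with a single $U$ uniform on $(0,1)$.*

Step 1 is therefore a convex program with $|X_J||G|$ variables and $O(|X_J|^2|G|)$ linear constraints. The analysis takes its solution to be exact.

### 3.4. Choice of Parameters

Set
$$\eta_j=\Big(\frac{q_j|X_j|\log|I_j|}{2TB_j^2|I_j|}\Big)^{1/2}.$$

- If $\beta(d-1)>d+1$, fix $\gamma$ strictly between $(d+1)/(d-1)$ and $\beta$, and choose $J$ so that $\varepsilon\asymp T^{-1/(d+1)}$.
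- Otherwise set $\gamma=\beta$, and choose $J$ so that $h\asymp T^{-1/(d+1+2\beta)}$.

In both cases $|X_J|=O(T)$ and $|G|=O(T^2)$. The constant $M$ is not used.

## 4. Regret Analysis: Upper Bound

**Theorem 1.** *Let Assumption 1 hold, and let $\beta\in(1,2]$ and $T\ge2$. For every sequence of covariates and of curves $f_t\in\mathcal C_\beta$, the CPE algorithm satisfies*
$$R(T)\le\begin{cases}C\,T^{\frac d{d+1}}&\text{if }\beta(d-1)>d+1,\\[2pt] C\,T^{\frac{d+1+\beta}{d+1+2\beta}}(\log T)^{3/2}&\text{otherwise.}\end{cases}$$

We outline the argument here and prove it in the appendix. The revenue of a base rule telescopes along the chain $v_0(x),\dots,v_J(x)$. Each term is linear in the features of one level, up to an error of order $\varepsilon b_j^{\beta-\gamma}$. The experiments at that level have a cost of the same order.

Level $j$ has $O(r_j^{-d})$ segments and $O(1/b_j)$ windows. Its scores have size $O(r_j/b_j)$ and are observed with probability $q_j$. Up to a logarithm, learning this level costs
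$$\sqrt{T\,r_j^{-d}\,b_j^{-1}(r_j/b_j)^2/q_j}\ \asymp\ \sqrt{T\varepsilon^{1-d}\,b_j^{\gamma(d-1)-(d+1)}} .$$
The sign of the last exponent determines whether the finest or the coarsest segments dominate.

The other two classes need simpler algorithms, which are given in the appendix. Each also solves one convex program of polynomial size per period.

**Theorem 2.** *Let Assumption 1 hold and let $T\ge2$. There are policies with the following guarantees for every sequence of covariates and curves in the stated class.*

*(a) For $\mathcal C_1$, $R(T)\le C\,T^{(d+2)/(d+3)}\sqrt{\log T}$.*

*(b) For $\mathcal C_{\rm cav}$, $R(T)$ is at most $C\,T^{(d+2)/(d+4)}$ if $d<2$, at most $C\,T^{2/3}\log T$ if $d=2$, and at most $C\,T^{d/(d+1)}$ if $d>2$.*

## 5. Regret Analysis: Lower Bound

We use two constructions.

**Close pairs.** Say that $\mathcal X$ *has close pairs* if there is $a_0>0$ with the following property. For every sufficiently small $w=2^{-l}$, there are $N\ge a_0w^{-d}$ disjoint pairs $(x_n^+,x_n^-)$ such that $\rho(x_n^+,x_n^-)=w$ and all $2N$ points are $w$-separated. The cube $[0,1]^d$ with any $\ell_p$ norm has close pairs, as one sees by pairing adjacent points of a grid.

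We take the linear demand curves of Chen and Gallego (2021),
$$D_\theta(p)=\tfrac13+(1+\theta)\big(\tfrac13-\tfrac p2\big),\qquad|\theta|\le\tfrac14 ,$$
and give the two members of each pair opposite values of $\theta$. All these curves agree at $p=2/3$. One member should pay more than $2/3$ and the other less, but the constraint holds both near $2/3$, where purchases reveal little. Ordering them incorrectly loses revenue of order $|\theta|w$, and $|\theta|$ can be a constant.

**Theorem 3.** *Suppose that $\mathcal X$ has close pairs. For all large $T$ and every policy, there is a stationary instance with linear demand and revenue curves in $\mathcal C_{\rm cav}$ whose regret is at least*
$$c\,\max\big\{T^{\frac d{d+1}},\ T^{\frac{d+2}{d+4}}\big\}.$$

**A cap on price gaps.** Let $\mathcal X_d$ consist of disjoint clusters indexed by $l\ge1$, where cluster $l$ has $\lceil2^{ld}\rceil$ points, together with one point of index $\infty$. Distinct points with indices $l$ and $l'$ are at distance $2^{-\min(l,l')}$. This space is compact, satisfies Assumption 1 and has close pairs. On cluster $l$, feasibility means that all prices lie within $w=2^{-l}$ of one another.

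We place about $1/w$ separated bands in the price range, so that a feasible rule can use only one band at a time. One band is better than the others, but only if each customer's price is tuned within it. The demand perturbations in the good band and in the other bands have the same moments up to a logarithmic order. Pooling observations across customers therefore does not identify the good band.

**Theorem 4.** *Let $\mathcal X=\mathcal X_d$ and $\beta\in[1,2]$. For all large $T$ and every policy, there is a stationary instance with revenue curves in $\mathcal C_\beta$ whose regret is at least*
$$c\,T^{\frac{d+1+\beta}{d+1+2\beta}}(\log T)^{-\beta-2}.$$

Since $\mathcal C_{\rm cav}\subset\mathcal C_\beta$, Theorems 1–4 establish the table in Section 1.

## 6. Future Research

Theorem 4 uses a space with large equidistant subsets. On the cube itself, our bounds match under strong concavity and whenever $\beta(d-1)\ge d+1$, but not in the remaining nonconcave cases. For $\beta=2$, the exponent on the cube lies between $3/5$ and $2/3$ when $d=1$, and between $2/3$ and $5/7$ when $d=2$. A rule on the cube can test different price bands in distant regions, so a faster policy may exist there.

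We have also assumed that the metric is known. Learning the manipulation cost together with demand remains open.

# Appendix

## A. Table of Notations

| Symbol | Meaning |
|---|---|
| $\Pi$, $\mathcal U$ | Feasible rules and discretized base rules |
| $r_j$, $b_j$, $q_j$ | Covariate resolution, price resolution and experiment probability at level $j$ |
| $X_j$, $v_j(x)$, $v^-$ | Net at level $j$, representative of $x$ in it, and parent of $v$ |
| $y$, $e$, $I_j$ | Features, weights and their index set |
| $\mathsf E_t$ | Expectation given the history before period $t$ |

## B. Proofs

**Proof of Proposition 1.** Given a rule $P$, let $\pi(x)=\min_y[P(y)+\rho(x,y)]$. Then $0\le\pi\le P$, and $\pi\in\Pi$ by the triangle inequality. Under $P$, a customer buys exactly when her valuation is at least $\pi(x)$, and she pays the firm $P(y)\le\pi(x)$. Under any rule in $\Pi$, presenting the true covariate is optimal.

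It follows that the two benchmarks agree, and that any constrained policy runs unchanged in the manipulation model.

Conversely, take a policy for the manipulation model. Whenever it would post $P$, post $\pi$ instead. Compute from $(x_t,Y_t)$ what the customer would have presented, and pass this to the policy. The resulting constrained policy earns at least as much in every period. ∎

**Proof of Proposition 2.** If $u\in\mathcal U$ and $u(v)\le p$, then $u(v')\le p+\rho(v,v')$. This proves necessity.

Conversely, the quantile construction has the required marginals, and
$$F_{v'}\big(u(v)+\rho(v,v')\big)\ge F_v(u(v))\ge U.$$
Hence $u(v')\le u(v)+\rho(v,v')$ for all $v,v'$. ∎

### B.1. Upper Bounds in Section 4

**Lemma 1.** *For every $\pi\in\Pi$ with values in $[\delta,1-\delta]$, there is $u\in\mathcal U$ with $|u-\pi|\le2\varepsilon$ on $X_J$ and $|u-\pi|\le4\varepsilon$ on $\mathcal X$.*

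*Proof.* Obtain $u(v)$ by rounding $\delta+(1-\varepsilon)(\pi(v)-\delta)$ down to $G$. Distinct points of $X_J$ satisfy $\rho(v,v')\ge\varepsilon$, so
$$|u(v)-u(v')|\le(1-\varepsilon)\rho(v,v')+\varepsilon^2\le\rho(v,v').$$
Also $|u(v)-\pi(v)|\le\varepsilon+\varepsilon^2$. Finally, both rules are 1-Lipschitz, and every point of $\mathcal X$ is within $\varepsilon$ of $X_J$. ∎

The next lemma is the standard bound for entropic regularization, with one learning rate per level.

**Lemma 2.** *For every $u\in\mathcal U$,*
$$\sum_t\langle\hat\ell_t,\bar y_t-y(u)\rangle\le\sum_j\frac{|X_j|\log|I_j|}{\eta_j}+\frac12\sum_t\sum_{j,v,i}\eta_j\,\bar y_{t,j,v,i}\,\hat\ell_{t,j,v,i}^{\,2}.$$

*Proof.* Let $\Psi_t$ be the objective in Step 1. First-order optimality gives $\Psi_t(y)\ge\Psi_t(\bar y_t)+\mathrm{Br}(y,\bar y_t)$ for feasible $y$, where $\mathrm{Br}$ is the Bregman divergence of $\Phi$. For a single coordinate with $\bar y>0$ and $\ell\ge0$,
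$$\min_{y\ge0}\Big\{\ell y+\frac{y\log(y/\bar y)-y+\bar y}{\eta}\Big\}=\frac{\bar y(1-e^{-\eta\ell})}\eta\ge\ell\bar y-\frac{\eta\bar y\ell^2}2 .$$
Therefore
$$\min\Psi_{t+1}\ge\min\Psi_t+\langle\hat\ell_t,\bar y_t\rangle-\frac12\sum_{j,v,i}\eta_j\bar y_{t,j,v,i}\hat\ell_{t,j,v,i}^{\,2}.$$
Sum over $t$ and use $\min\Psi_{T+1}\le\Psi_{T+1}(y(u))$. By (3), $-\sum_j|X_j|\log|I_j|/\eta_j\le\Phi\le0$ on the feasible set, which gives the claim. ∎

The key step is that the expected losses represent the revenue of all base rules at once. Put $H=\sum_{j=0}^Jb_j^{\beta-\gamma}$, and note that $H\ge1$.

**Lemma 3.** *For every $t$ and every $u\in\mathcal U$,*
$$\Big|\langle\mathsf E_t\hat\ell_t,y(u)\rangle-\sum_jB_j+f_t(u(x_t))\Big|\le C\varepsilon H .$$

*Proof.* Write $f=f_t$ and $v_j=v_j(x_t)$. Only the coordinates $(j,v_j,i)$ of $\mathsf E_t\hat\ell_t$ can be nonzero. They equal $B_j-g_{j,i}$, where
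$$g_{j,i}=\frac{\mathsf E_t\big[e_{j,v_j,i}(u_t)\,\bar S_i(u_t)\big]}{\mathsf E_t\big[e_{j,v_j,i}(u_t)\big]},\qquad\bar S_i(u_t)=\mathsf E_t[S_i\mid u_t,\,j_t=j].$$
Thus $g_{j,i}$ is a weighted average of $\bar S_i$ over base rules of positive weight. For such a rule, put $p=u_t(x_t)$ and $\Delta=\delta b_j$.

*Level $0$.* We have
$$\bar S_a=\frac{f(p+\Delta)+f(p-\Delta)}2+(a-p)\,\frac{f(p+\Delta)-f(p-\Delta)}{2\Delta}.$$
Positive weight and (1) imply $|a-p|\le(1+\chi)h$. A first-order Taylor expansion at $p$ gives $\bar S_a=f(a)+O(h^\beta)$, so $g_{0,a}=f(a)+O(h^\beta)$. The features at this level perform linear interpolation on the grid $I_0$. Hence
$$\sum_ag_{0,a}\,y_{0,v_0,a}(u)=f(u(v_0))+O(h^\beta). \tag{4}$$

*Level $j\ge1$.* By the mean value theorem, $\bar S_{(W,s)}=3sr_{j-1}f'(\xi)$ for some $\xi$ with $|\xi-p|\le\Delta$ that does not depend on $s$. Positive weight and (1) put $p$ within $(1+\chi)b_j$ of $W$. Therefore $g_{j,(W,s)}=3sr_{j-1}\tilde g_W$, where
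$$|\tilde g_W-f'(p')|\le Cb_j^{\beta-1}\quad\text{for all }p'\in W\cap[0,1].$$
Discarded features are zero and contribute nothing. Summing over $s$ and then over $W$ gives
$$\begin{aligned}\sum_{W,s}g_{j,(W,s)}\,y_{j,v_j,(W,s)}(u)&=\sum_W\tilde g_W\int_{u(v_{j-1})}^{u(v_j)}\mathbb I\{p'\in W\}\,dp'\\&=f(u(v_j))-f(u(v_{j-1}))+O(r_jb_j^{\beta-1}).\end{aligned} \tag{5}$$

Add (4) and (5) over all levels. The main terms telescope to $f(u(v_J))$, which is within $M\varepsilon$ of $f(u(x_t))$. The errors sum to $O(\varepsilon H)$, because $h^\beta=\varepsilon b_0^{\beta-\gamma}$ and $r_jb_j^{\beta-1}=\varepsilon b_j^{\beta-\gamma}$. ∎

**Proof of Theorem 1.** Clip an optimal rule to $[\delta,1-\delta]$, and let $u$ be its approximation from Lemma 1. This loses at most $4MT\varepsilon$.

Smoothness gives $\big|\tfrac12[f_t(p+\Delta)+f_t(p-\Delta)]-f_t(p)\big|\le M\Delta^\beta$. Consequently,
$$\mathsf E_tZ_t\ge\mathsf E_tf_t(u_t(x_t))-M\sum_jq_jb_j^\beta\ge\mathsf E_tf_t(u_t(x_t))-M\varepsilon H .$$

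Apply Lemma 3 once to $u$ and once averaged over $Q_t$. The constant $\sum_jB_j$ cancels, and we obtain
$$R(T)\le CT\varepsilon H+\mathsf E\sum_t\langle\hat\ell_t,\bar y_t-y(u)\rangle .$$

For a coordinate $(j,v_j(x_t),i)$, the inequalities $e^2\le e$ and $\bar y\le\bar e$ give
$$\mathsf E_t[\bar y\,\hat\ell^{\,2}]\le\bar y\,\frac{q_j\bar e\,(2B_j)^2}{(q_j\bar e)^2}\le\frac{4B_j^2}{q_j}.$$
There are at most $|I_j|$ such coordinates at level $j$. By Lemma 2 and the choice of $\eta_j$,
$$R(T)\le CT\varepsilon H+C\sum_jB_j\sqrt{T|X_j||I_j|\log|I_j|/q_j}.$$

Substitute $B_j\le Cr_j/b_j$, $|X_j|\le Ar_j^{-d}$ and $|I_j|\le6/b_j$. With $\lambda=\gamma(d-1)-(d+1)$, we have $r_j^{2-d}b_j^{-3}/q_j=2\varepsilon^{1-d}b_j^\lambda$. Hence
$$R(T)\le CT\varepsilon\sum_jb_j^{\beta-\gamma}+C\sqrt{T\varepsilon^{1-d}}\,\sum_j\sqrt{b_j^\lambda\log(6/b_j)} . \tag{6}$$

If $\beta(d-1)>d+1$, then $\beta-\gamma>0$ and $\lambda>0$. Since $b_j=2^{j-J}$, both sums in (6) are bounded uniformly in $J$. The choice $\varepsilon\asymp T^{-1/(d+1)}$ gives the first bound.

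Otherwise $\gamma=\beta$ and $\lambda\le0$, so $\varepsilon^{1-d}b_j^\lambda\le\varepsilon^{1-d}h^\lambda=h^{-(d+1)}$. Then (6) is at most
$$CJ\,Th^\beta+CJ^{3/2}\sqrt{Th^{-(d+1)}}.$$
The choice $h\asymp T^{-1/(d+1+2\beta)}$ gives the second bound. ∎

**Proof of Theorem 2(a).** Let $1/h$ be an integer. Use a single maximal $h$-separated set, and let $v(x)$ be a nearest point of it to $x$. Define $\mathcal U$ as before, with $\delta=0$ and $\varepsilon=h$. The features are $y_{v,W}(u)=\mathbb I\{u(v)\in W\}$, where $W=[kh,(k+1)h)$ and $0\le k\le1/h$.

Choose $Q_t$ as in Step 1, with a single learning rate. Draw $u_t\sim Q_t$, post $(u_t-5h)^+$, and set
$$\hat\ell_{t,v,W}=\mathbb I\{v=v(x_t)\}\,\frac{y_{v,W}(u_t)}{\bar y_{t,v,W}}\,(1-Z_t).$$
For $v=v(x_t)$, we have $\mathsf E_t\hat\ell_{t,v,W}=1-\mathsf E_t[Z_t\mid u_t(v)\in W]$. In particular, $\langle\mathsf E_t\hat\ell_t,\bar y_t\rangle=1-\mathsf E_tZ_t$.

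Let $\pi$ be optimal, and let $u$ be given by Lemma 1. If $u_t(v)$ and $u(v)$ lie in the same window, then $|u_t(x_t)-\pi(x_t)|\le5h$. The posted price then lies in $[\pi(x_t)-10h,\pi(x_t)]$. Since demand is nonincreasing, its expected revenue is at least $f_t(\pi(x_t))-10h$. Thus
$$\langle\mathsf E_t\hat\ell_t,y(u)\rangle\le1-f_t(\pi(x_t))+10h.$$

Finally, $\mathsf E_t\sum_{v,W}\bar y_{t,v,W}\hat\ell_{t,v,W}^{\,2}\le2/h$. Lemma 2 with the best learning rate gives
$$R(T)\le10Th+C\sqrt{Th^{-(d+1)}\log(2/h)}.$$
Take $h\asymp T^{-1/(d+3)}$. ∎

**Proof of Theorem 2(b).** Fix $h\in(0,1)$, and let $J$ be the least integer with $2^{-J}\le h^2$. Build nested nets and parents as in Section 3.1, now at the resolutions $2^{-j}$, $0\le j\le J$. Let $\mathcal V$ be the convex set of 1-Lipschitz maps $X_J\to[\delta,1-\delta]$, extended by (2).

Give $u\in\mathcal V$ the coordinates $\theta_{0,v}=u(v)$ and $\theta_{j,v}=u(v)-u(v^-)$ for $j\ge1$. Then $|\theta_{j,v}|\le2^{1-j}$. Moreover $u(v_J(x_t))=\langle\theta,\phi_t\rangle$, where $\phi_t$ is the indicator vector of the pairs $(j,v_j(x_t))$.

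*The policy.* In period $t$, post $u_t+\sigma_t\delta h$ with a uniform sign $\sigma_t$. Define
$$\hat g_t=\frac{\sigma_tZ_t}{\delta h},\qquad\Delta_t(u)=(u-u_t)(v_J(x_t)),\qquad s_t(u)=\hat g_t\Delta_t(u)-\frac\mu4\Delta_t(u)^2 .$$
The rule $u_t$ maximizes $\Gamma_{t-1}$ over $\mathcal V$, where
$$\Gamma_t(u)=\sum_{t'\le t}s_{t'}(u)-\frac12\sum_{j,v}\lambda_j\theta_{j,v}^2$$
and the weights $\lambda_j>0$ are chosen below.

*Reduction to the surrogate.* Put $\tilde p_t=u_t(v_J(x_t))$. Smoothness gives $|\mathsf E_t\hat g_t-f_t'(\tilde p_t)|\le2Mh$. By strong concavity,
$$f_t(u(v_J(x_t)))-f_t(\tilde p_t)\le f_t'(\tilde p_t)\Delta_t(u)-\frac\mu2\Delta_t(u)^2\le\mathsf E_ts_t(u)+\frac{4M^2h^2}\mu .$$
Replacing $x_t$ by $v_J(x_t)$ changes the revenue of any feasible rule by at most $Mh^2$. The random shift changes expected revenue by at most the same amount. Let $u$ be the restriction to $X_J$ of a clipped optimal rule. Then
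$$R(T)\le CTh^2+\mathsf E\sum_ts_t(u).$$

*The surrogate regret.* In the coordinates $\theta$, the Hessian of $\Gamma_t$ is $-\Sigma_t$. Here $\Sigma_0$ is diagonal with entries $\lambda_j$, and $\Sigma_t=\Sigma_{t-1}+\frac\mu2\phi_t\phi_t^\top$.

Let $\theta_t$ be the coordinates of $u_t$. Optimality gives $\Gamma_{t-1}(u)\le\Gamma_{t-1}(u_t)-\frac12\|\theta-\theta_t\|^2_{\Sigma_{t-1}}$ on $\mathcal V$. Adding $s_t(u)$ and maximizing yields
$$\max\Gamma_t\le\max\Gamma_{t-1}+\tfrac12\hat g_t^2\,\phi_t^\top\Sigma_t^{-1}\phi_t .$$
Moreover,
$$\frac\mu2\phi_t^\top\Sigma_t^{-1}\phi_t=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
Each period visits exactly one point per level. With $N_j=A2^{jd}$, the inequalities of Hadamard and Jensen give
$$\log\frac{\det\Sigma_T}{\det\Sigma_0}\le\sum_jN_j\log\Big(1+\frac{\mu T}{2\lambda_jN_j}\Big).$$
Since $\max\Gamma_0\le0$ and $|\hat g_t|\le1/(\delta h)$, it follows that
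$$\sum_ts_t(u)\le C\sum_j\Big[\lambda_jN_j4^{-j}+h^{-2}N_j\log\Big(1+\frac T{\lambda_jN_j}\Big)\Big].$$

*Parameters.* Put $\tau_j=Th^22^{-j(d+2)}$ and $\lambda_j=4^jh^{-2}\min\{1,\sqrt{\tau_j}\}$. Then
$$R(T)\le CTh^2+Ch^{-2}\sum_{j=0}^J2^{jd}\log(1+\sqrt{\tau_j}). \tag{7}$$

If $d<2$, take $h=T^{-1/(d+4)}$, so that $\tau_j=(2^jh)^{-(d+2)}$. The terms of the sum decay geometrically on both sides of $2^j=1/h$, and the sum is $O(h^{-d})$. Both parts of (7) are then $O(T^{(d+2)/(d+4)})$.

If $d\ge2$, take $h^2=T^{-1/(d+1)}$ and use $\log(1+z)\le z$. The second part of (7) is at most $C\sqrt T\,h^{-1}\sum_j2^{j(d-2)/2}$. For $d>2$ this is $O(\sqrt T\,h^{1-d})=O(T^{d/(d+1)})$. For $d=2$ there is an additional factor $J+1=O(\log T)$. ∎

### B.2. Lower Bounds in Section 5

A 1-Lipschitz map from a finite subset of $\mathcal X$ to $[0,1]$ extends to a rule in $\Pi$ as in (2). It is therefore enough to specify rules on the support of the covariate distribution.

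**Proof of Theorem 3.** Take $N$ close pairs at distance $w$, and let the covariate be uniform on their $2N$ points. Fix $\kappa\in[3w,1/4]$. For $\omega\in\{\pm1\}^N$, give the customer $x_n^\pm$ the demand curve $D_{\pm\omega_n\kappa}$.

With $z=p-2/3$,
$$D_\theta(p)=\frac13-\frac{1+\theta}2z\in\Big[\frac18,\frac34\Big],\qquad pD_\theta(p)=\frac29-\frac{\theta z}3-\frac{1+\theta}2z^2 .$$
These revenue curves have second derivative in $[-5/4,-3/4]$ and peak in $[3/5,7/9]$. They belong to $\mathcal C_{\rm cav}$.

*Regret of one pair.* The prices $2/3\mp\omega_nw/2$ at $x_n^\pm$ are feasible, because the points are $w$-separated. Under them, the revenues of the two members of each pair sum to $4/9+\kappa w/3-w^2/4$.

Any feasible rule charges pair $n$ prices $2/3+z_\pm$ with $|z_+-z_-|\le w$. Its shortfall on that pair is at least $\Delta_{\omega_n}(z)-w^2/4$, where
$$\Delta_s(z)=\frac\kappa3\big(w+s(z_+-z_-)\big)+\frac38(z_+^2+z_-^2).$$
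Feasibility gives $\Delta_s(z)\ge\frac38(z_+^2+z_-^2)$. Also $\Delta_1(z)+\Delta_{-1}(z)\ge2\kappa w/3$.

Let $z_{t,n}$ describe the prices of pair $n$ under $\pi_t$, and put $\mathcal L_n(\omega)=\mathsf E_\omega\sum_t\Delta_{\omega_n}(z_{t,n})$. The rule is chosen before the covariate is drawn, so the regret of instance $\omega$ satisfies
$$R_\omega\ge\frac1{2N}\sum_n\mathcal L_n(\omega)-\frac{Tw^2}8 . \tag{8}$$

*Information.* Let $\omega'$ differ from $\omega$ only in coordinate $n$. At the price $2/3+z$, the demands of a member of pair $n$ under the two instances differ by $\kappa|z|$. The Kullback–Leibler divergence between Bernoulli laws with means $D$ and $D'$ is at most $(D-D')^2/(D'(1-D'))$, which here is at most $10\kappa^2z^2$. By the chain rule,
$$\mathrm{KL}(\mathsf P_\omega,\mathsf P_{\omega'})\le\frac{10\kappa^2}{2N}\cdot\frac83\,\mathcal L_n(\omega)\le\frac{14\kappa^2}N\mathcal L_n(\omega).$$

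Suppose that $\mathcal L_n(\omega)\le N/(28\kappa^2)$. Pinsker's inequality then bounds the total variation distance by $1/2$. Integrating $\sum_t(\Delta_1+\Delta_{-1})(z_{t,n})$ against $\min(d\mathsf P_\omega,d\mathsf P_{\omega'})$ gives $\mathcal L_n(\omega)+\mathcal L_n(\omega')\ge T\kappa w/3$. In every case, therefore,
$$\mathcal L_n(\omega)+\mathcal L_n(\omega')\ge\min\Big\{\frac N{28\kappa^2},\ \frac{T\kappa w}3\Big\}.$$

*Conclusion.* If $N\ge10T\kappa^3w$, the minimum is its second term. Averaging (8) over $\omega$ then gives
$$\max_\omega R_\omega\ge\frac{T\kappa w}{12}-\frac{Tw^2}8\ge\frac{T\kappa w}{24}.$$
Since $N\ge a_0w^{-d}$, the condition on $N$ holds with $\kappa=1/4$ and $w$ a small multiple of $T^{-1/(d+1)}$. It also holds with $\kappa=3w$ and $w$ a small multiple of $T^{-1/(d+4)}$. These two choices give the two bounds. ∎

**Proof of Theorem 4.**

*Construction.* Choose $w=2^{-l}\asymp T^{-1/(d+1+2\beta)}$. Let the covariate be uniform on the $N=\lceil w^{-d}\rceil$ points of cluster $l$. Put
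$$K=\Big\lfloor\frac1{12w}\Big\rfloor,\qquad L=\lceil\log(60N)\rceil,\qquad\varepsilon=\frac1{20}\Big(\frac wL\Big)^\beta .$$

For $k=1,\dots,K$, band $k$ is the interval of length $w$ that starts at $1/2+3(k-1)w$. Divide each band into $L$ equal slots, numbered $s=0,\dots,L-1$. Define $\psi(p)=\sin^2(\pi L(p-a)/w)$ on the slot with left endpoint $a$.

Outside the bands, every customer has revenue $p(1-p)$ for $p\le1/2$ and $1/4$ for $p\ge1/2$. On slot $s$ of band $k$, customer $n$ has revenue
$$f(n,p)=\frac14+\varepsilon\,\psi(p)\cos\Big(\frac{2\pi s}L-\varphi_{nk}\Big),$$
where $\varphi_{nk}$ is a phase.

The derivative of the perturbation vanishes at the slot endpoints, is bounded by $\pi\varepsilon L/w$, and is Lipschitz with constant $2\pi^2\varepsilon(L/w)^2$. For $\beta>1$, its Hölder constant of order $\beta-1$ is thus at most $2\pi^2/20<1$. The bands lie in $[1/2,3/4]$, where $pf'-f\le3\pi/80-1/5<0$. Hence $f/p$ is a nonincreasing demand curve with values in $[0,1]$, and $f(n,\cdot)\in\mathcal C_\beta$.

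Call a phase *good* if it is uniform on the $L$ even multiples of $\pi/L$ modulo $2\pi$, and *ordinary* if it is uniform on the $L$ odd multiples. Draw all phases independently. Under $\mathsf P_0$ they are all ordinary. Under $\mathsf P_k$, those of band $k$ are good and the rest are ordinary.

*Regret under $\mathsf P_k$.* Say that a rule *touches* a band if it prices some point of the cluster in that band. The gaps between bands exceed $w$, so a feasible rule touches at most one band. Let $T_k$ be the number of periods whose rule touches band $k$.

Under $\mathsf P_k$, each customer has a slot in band $k$ whose midpoint earns $1/4+\varepsilon$, the largest possible revenue. These midpoints lie within $w$ of one another, so they form a feasible rule. A rule that does not touch band $k$ earns at most $1/4+\varepsilon\cos(\pi/L)$. The average regret under $\mathsf P_k$ is therefore at least
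$$\varepsilon\big(1-\cos(\pi/L)\big)\,\mathsf E_k[T-T_k]. \tag{9}$$

*A rarely sampled band.* Choose $k$ with $\mathsf E_0T_k\le T/K$. Put $n_0=\lceil4T/K\rceil$ and $n_1=\lfloor2n_0/N\rfloor$. Let $T_{nk}$ count the periods in which the rule touches band $k$ and customer $n$ arrives. Define
$$\mathcal E=\{T_k\le n_0\ \text{ and }\ T_{nk}\le n_1\text{ for all }n\}.$$

Whether a rule touches band $k$ is decided before the covariate is drawn. The covariates in successive such periods are therefore independent and uniform. Markov's inequality and the Chernoff bound give
$$\mathsf P_0(\mathcal E)\ge\frac34-Ne^{-n_0/(3N)} .$$
We have $n_0/N\asymp Tw^{d+1}\asymp w^{-2\beta}$, and $L\to\infty$. For large $T$, it follows that
$$\mathsf P_0(\mathcal E)\ge\frac23,\qquad144\,n_1\varepsilon^2\le1,\qquad n_0\le\frac T2 .$$

*Changing one phase.* We claim that changing a single phase $\varphi_{nk}$ from ordinary to good changes the probability of $\mathcal E$ by at most $10e^{-L}$, whatever the other phases are.

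Fix the other phases. Let $\mathsf P_*$ be the law of the history when customer $n$ has the unperturbed demand $D_0(p)=1/(4p)$ on band $k$. Consider the periods in which customer $n$ arrives and receives a price $p_t$ in band $k$, say in slot $s_t$. Define
$$\xi_t=\frac{\varepsilon\psi(p_t)}{p_t}\cdot\frac{Y_t-D_0(p_t)}{D_0(p_t)(1-D_0(p_t))},\qquad\Lambda(\varphi)=\prod_t\Big(1+\xi_t\cos\Big(\frac{2\pi s_t}L-\varphi\Big)\Big).$$
The product runs over the first $n_1$ such periods, or over all of them if there are fewer.

On $\mathcal E$, $\Lambda(\varphi)$ is the full likelihood ratio of the phase value $\varphi$ with respect to $\mathsf P_*$. The probability of $\mathcal E$ under that phase value is thus $\mathsf E_*[\mathbb I_{\mathcal E}\Lambda(\varphi)]$.

Under $\mathsf P_*$, each $\xi_t$ has mean zero given the past, the rule and the covariate. Also $|\xi_t|\le6\varepsilon$. For complex $\varphi$ with $|\operatorname{Im}\varphi|=1$, each cosine has modulus at most $2$. Successive conditioning gives
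$$\mathsf E_*|\Lambda(\varphi)|^2\le(1+144\varepsilon^2)^{n_1}\le4 .$$

Write the trigonometric polynomial $\Lambda$ as $\sum_mc_me^{\mathrm im\varphi}$. Computing $c_m$ along the line $\operatorname{Im}\varphi=-\operatorname{sign}(m)$ shows that $\mathsf E_*|c_m|\le2e^{-|m|}$ for $m\ne0$.

The average of $\Lambda$ over a good phase is $\sum_mc_{mL}$, and its average over an ordinary phase is $\sum_m(-1)^mc_{mL}$. The two probabilities of $\mathcal E$ therefore differ by at most
$$2\sum_{m\text{ odd}}\mathsf E_*|c_{mL}|\le\frac{8e^{-L}}{1-e^{-2L}}\le10e^{-L}.$$
This proves the claim.

*Conclusion.* Change the $N$ phases of band $k$ one at a time. This gives $\mathsf P_k(\mathcal E)\ge2/3-10Ne^{-L}\ge1/2$, and hence $\mathsf E_k[T-T_k]\ge T/4$. By (9), some instance in the support of $\mathsf P_k$ has regret at least
$$cT\varepsilon L^{-2}\ge c\,Tw^\beta L^{-\beta-2}\ge c\,T^{\frac{d+1+\beta}{d+1+2\beta}}(\log T)^{-\beta-2}. \qquad\blacksquare$$
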